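\documentclass[12pt]{article}
\usepackage{latexsym, amsfonts, amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\def\convd{\stackrel{\cal D}{\rightarrow}}
\def\ex{{\rm E\,}}
\def\var{\mathop{\rm Var}\nolimits}
\def\T{{\mathbb T}}

\begin{document}

\title{Estimating the Width of the Noise in\\ the Uniform Deconvolution Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uniform deconvolution when both the distribution of the signal and the width $a$ of the noise are unknown. The two inversion formulas of this model agree at the true width, and we estimate $a$ from their disagreement at other widths. The estimator is asymptotically normal at rate $\sqrt n$ with variance $a^2/\chi^2$, where $\chi^2$ is the chi-square divergence from uniformity of the signal reduced modulo $a$. This needs no smoothness or moments. We show that the variance is the semiparametric efficiency bound, and that the combined kernel density estimator of Van Es keeps its limit distribution when the width is estimated. If $\chi^2$ is infinite, faster rates occur. We give an explicit rate for every bounded signal, one estimator that attains all these rates without logarithmic loss, and a matching local minimax lower bound. The minimax rate is $\min(m^{3/2}/n,n^{-1/2})$ for signals with half their mass on $m$ points, and $n^{-(2+\alpha)/(2+4\alpha)}$ for signals with half their mass on a set of dimension $\alpha$.
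\end{abstract}

\section{Introduction}

Suppose that we observe independent copies $X_1,\ldots,X_n$ of
$$
X=Y+aZ,
$$
where $Y$ has an unknown distribution function $F$, the variable $Z$ is Uniform$[0,1)$ and independent of $Y$, and $a>0$. We call $a$ the {\em width}. The distribution function $G_{a,F}$ of $X$ has density
\begin{equation}\label{model}
g(x)=\frac{F(x)-F(x-a)}{a}.
\end{equation}

For a {\em known width} much is known about estimating $F$ and its density $f$. Groeneboom and Jongbloed (2003, 2025) use nonparametric maximum likelihood. Hall and Meister (2007) and Belomestny and Goldenshluger (2021) adapt transform methods to the zeros of the characteristic function of $Z$. Van Es (2002) solves (\ref{model}) for $F$ once from the left and once from the right, and finds the best convex combination of the two resulting kernel estimators. His Lemma 4.2 notes that the difference of these estimators has mean zero for every $F$. This suggests our question. If the width is unknown too, can it be recovered by making the two inversions agree, and how accurately?

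\bigskip

The results on {\em deconvolution with an unknown noise scale} are discouraging. For normal and other supersmooth noise, Matias (2002) and Butucea and Matias (2005) find logarithmic rates for the scale, and the unknown scale also slows down estimation of $f$. Identification is usually obtained by making the signal rougher than the noise or by restricting its support, as in Kneip, Simar and Van Keilegom (2015). Delaigle and Van Keilegom (2021) give a survey.

In {\em image processing} it is an old idea, see Cannon (1976), to read the length of a motion blur from the zeros of the spectrum. Our preliminary estimator is a version of this idea. We know of no earlier efficiency bound or minimax rate for the width in model (\ref{model}) with $F$ unrestricted.

Since (\ref{model}) contains two shifted copies of $F$, there is also a connection with {\em shift estimation}. Root $n$ rates for the shift between noisy copies of an unknown curve are given by H\"ardle and Marron (1990) and Gamboa, Loubes and Maza (2007). Arias-Castro and Zheng (2020) remark that discontinuities should allow more. For the centre of a symmetric density, Compton and Valiant (2025) and Wang and Gao (2026) construct estimators that adapt to rates beyond root $n$ under log-concavity assumptions. Section \ref{fast} has a similar aim, without shape restrictions on $F$.

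\bigskip

We show that for uniform noise the scale is a regular parameter, with an information that can be computed in closed form (Theorems \ref{eff} and \ref{bound}). To first order, estimating it costs nothing in density estimation (Theorem \ref{plug}). For rough signals the information is infinite, and Theorems \ref{upper} and \ref{lower} determine what replaces the root $n$ rate. Examples are in Section \ref{examples} and proofs in Section \ref{proofs}.

\section{Uniform deconvolution with unknown width}

\subsection{The difference of the inversion formulas}

We identify functions on the circle $\T=\mathbb R/\mathbb Z$ with functions of period one. We write $d(u,v)$ for the distance on $\T$, $B(u,h)$ for the closed arc with centre $u$ and radius $h$, and $\|\cdot\|$ for the norm of $L^2(\T)$. Let $e_k(u)=e^{2\pi iku}$, and let $\phi_F$ be the characteristic function of $F$.

With a trial width $b$, the two inversion formulas read
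$$
F_b^-(x)=b\sum_{j=0}^\infty g(x-jb),\qquad F_b^+(x)=1-b\sum_{j=1}^\infty g(x+jb).
$$
Both equal $F$ if $b=a$. In general $1+F_b^-(bu)-F_b^+(bu)$ is the density of $X/b$ modulo one. So the inversions agree exactly when this variable is uniform. The next lemma describes their difference.

\begin{lem}\label{basic}
Let $b>0$ and $\eta=a/b-1$. For bounded measurable $\psi$ on $\T$,
\begin{equation}\label{identity}
\ex\psi(X/b)-\int_\T\psi=\Big(1-\frac ba\Big)\Big(\ex\psi(Y/b+\eta Z)-\int_\T\psi\Big).
\end{equation}
If $b\le 2a$ then the density of $X/b$ modulo one is at most 2.
\end{lem}

\noindent{\bf Proof}

We may assume $\int_\T\psi=0$. Given $Y/b=y$, the variable $X/b$ is uniform on $[y,y+1+\eta)$. By periodicity the integral of $\psi$ over this interval is $\eta\,\ex\psi(y+\eta Z)$. Now use $\eta/(1+\eta)=1-b/a$. The conditional density modulo one is at most $\lceil a/b\rceil b/a\le2$.\hfill$\Box$

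\bigskip

Let $\mu$ be the distribution of $Y/a$ modulo one, and put
$$
\gamma_k=\int e_k\,d\mu=\phi_F(2\pi k/a),\qquad \chi^2=\sum_{k\ne0}|\gamma_k|^2\in[0,\infty].
$$
Then $\chi^2$ is finite if and only if $\mu$ has a square integrable density $p$, and in that case $\chi^2=\|p-1\|^2$.

A uniform variable of width $a$ is the sum of one of width $a/2$ and an independent two point variable. Some normalization is therefore needed, and we attribute as much as possible to the noise.

\medskip

\noindent{\bf Condition $I$}

{\em There is no representation $G_{a,F}=G_{b,F'}$ with $b>a$, and $\chi^2>0$.}

\medskip

\noindent Every distribution in the model has a representation with a largest width, by the compactness argument in Section \ref{pfeff}. Condition $I$ holds if $\phi_F$ has no zeros in $(0,2\pi/a]$, because width $b$ forces a zero of the characteristic function of $X$ at $2\pi/b$. It also holds if $F$ is continuous and concentrated on an interval of length $a$, without being uniform on it. Then the continuous function $g$ reaches $1/a$, whereas width $b$ forces $g\le1/b$.

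\subsection{Efficient estimation of the width}

The construction has three steps. An estimator is set to one wherever its formula is undefined. With $G_n$ the empirical distribution function, first let
$$
\bar a=\sup\Big\{b>0:\ \inf_{F'}\sup_x|G_n(x)-G_{b,F'}(x)|<n^{-1/3}\Big\}.
$$
Next measure the nonuniformity of the $X_i/b$ modulo one by
$$
Q_n(b)=\Big(\sum_{k=1}^\infty \frac1{k^2}\Big|\frac1n\sum_{i=1}^ne_k(X_i/b)\Big|^2\Big)^{1/2},
$$
whose square is proportional to the statistic of Watson (1961). Let $\tilde a$ be the smallest minimizer of
\begin{equation}\label{pilot}
Q_n(b)+n^{-1/4}|b-\bar a|\quad\mbox{over}\quad b\in\{j/\sqrt n:\ j=1,2,\ldots\}.
\end{equation}

The third step is a Newton step based on (\ref{identity}). For $\psi$ with integral zero and $b$ near $a$, the mean of $\psi(X/b)$ is about $(1-b/a)\int\psi\,d\mu$ and its standard deviation is about $\|\psi\|$. So the best choice is $\psi=p-1$, which we estimate from a small part of the sample. Let $N=\lceil\sqrt n\rceil$, $R=\log n$ and $\omega(z)=\max(-R,\min(z,R))$. Let $\hat t$ be the fraction of $i\le N$ with $|X_i|>\tilde aR/2$, and let $K=\lfloor\min(R,1/\hat t)\rfloor$. Define
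$$
\hat\gamma_k=\frac1N\sum_{i=1}^N(\omega e_k)'(X_i/\tilde a),\qquad \hat\psi=\sum_{0<|k|\le K}\hat\gamma_{-k}\,e_k,
$$
and
$$
\hat a=\tilde a+\frac{\tilde a}{\|\hat\psi\|^2}\,\frac1{n-N}\sum_{i=N+1}^n\hat\psi(X_i/\tilde a).
$$
Discretizing the preliminary estimator and splitting the sample are standard devices, due to Le Cam and to Bickel (1982).

\begin{thm}\label{eff}
Assume Condition $I$. Then $\tilde a-a=O_P(n^{-1/2})$ and $\|\hat\psi\|^2\to\chi^2$ in probability. If $\chi^2<\infty$ then
$$
\sqrt n(\hat a-a)=\frac{a}{\chi^2\sqrt n}\sum_{i=1}^n\big(p(X_i/a)-1\big)+o_P(1)\convd N\Big(0,\frac{a^2}{\chi^2}\Big).
$$
If $\chi^2=\infty$ then $\hat a-a=o_P(n^{-1/2})$.
\end{thm}

This variance cannot be improved. In the next theorem $\chi^2=0$ is allowed, and the bound is then infinite.

\begin{thm}\label{bound}
Assume that the support of $F$ is an interval, possibly unbounded, and that $F$ has a square integrable density which is monotone near $-\infty$ and near $+\infty$. Then $\chi^2<\infty$. For every $v<a^2/\chi^2$ there is a family $F^{(t)}$, with $F^{(0)}=F$ and $t\mapsto G_{a+t,F^{(t)}}$ differentiable in quadratic mean at zero, such that all estimators $T_n$ satisfy
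$$
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|t|\le M/\sqrt n}n\,{\rm E}_{a+t,F^{(t)}}(T_n-a-t)^2\ge v.
$$
\end{thm}

\subsection{Density estimation with an estimated width}

Let $w$ be a symmetric, continuously differentiable probability density with support $[-1,1]$. Write $w_h=w(\cdot/h)/h$ and $g_{nh}(x)=n^{-1}\sum_iw_h(x-X_i)$. For a trial width $b$ put
$$
f^-_{nh}(x;b)=b\sum_{j=0}^\infty g_{nh}'(x-jb),\qquad f^+_{nh}(x;b)=-b\sum_{j=1}^\infty g'_{nh}(x+jb),
$$
and $\hat F(x;b)=b\sum_{j\ge0}g_{nh}(x-jb)$. The combination of Van Es (2002) is
$$
f_{nh}(x;b)=(1-\hat F(x;b))f^-_{nh}(x;b)+\hat F(x;b)f^+_{nh}(x;b).
$$
It has the same limit distribution at $b=\tilde a$ as at $b=a$.

\begin{thm}\label{plug}
Assume Condition $I$, $\chi^2<\infty$ and $\ex|Y|<\infty$. Let $F$ have a density $f$ that is bounded near $x$. If $h\to0$ and $nh^3\to\infty$ then
$$
\sqrt{nh^3}\big(f_{nh}(x;\tilde a)-(w_h*f)(x)\big)\convd N\Big(0,\ aF(x)(1-F(x))\int w'(u)^2du\Big).
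$$
\end{thm}

\subsection{Rates beyond root $n$}\label{fast}

The mass that $\mu$ gives to an arc of radius $h$ can be estimated, after smoothing, with an error of order $(nh)^{-1/2}$. This leads to the {\em local resolution}
$$
\rho_n(u)=\sup\{h\le n^{-1/3}:\ nh\,\mu(B(u,h))^2\le1\}.
$$
The rate of convergence for the width turns out to be
\begin{equation}\label{rate}
r_n(a,F)=\Big(\int_\T\rho_n(u)^{-3}du\Big)^{-1/2}.
\end{equation}
It is never larger than $n^{-1/2}$.

Where $\rho_n(u)<n^{-1/3}$, the average density of $\mu$ at this resolution is about $n^{-1/2}\rho_n(u)^{-3/2}$. So we let an estimate of $\rho_n^{-3/2}$ take over the role of $p$. The estimate is a local bandwidth selector in the spirit of Lepski, Mammen and Spokoiny (1997).

For ease of notation let $n$ be even. Call the numbers $2^j$, $j\in\mathbb Z$, dyadic. Let $H$ be the standard Cauchy distribution function, and put
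$$
\kappa_h(z)=e^{-d(z,0)/h},\qquad \theta_{h,u}(z)=\frac{d}{dz}\big(H(z)\kappa_h(z-u)\big).
$$
Given a trial width $b>0$ and a dyadic step size $s$, compute
$$
\xi_h(u)=\sqrt{nh}\ \frac2n\sum_{i\le n/2}\theta_{h,u}(X_i/b).
$$
Let $\hat h(u)$ be the largest dyadic $h\in[s,1]$ with $\xi_h(u)\le200$, and let $\hat h(u)=s$ if there is none. Define
$$
T(b,s)=\frac2n\sum_{i>n/2}\hat h(X_i/b)^{-3/2}-\int_\T\hat h(u)^{-3/2}du.
$$
The sign of $T(b,s)$ is our guess for the sign of $a-b$.

Now fix a constant $A\ge1$ and take any initial estimator $a_0$. Let $s_0$ be the smallest dyadic number that is at least $A/\sqrt n$, and let $b$ be a multiple of $s_0$ nearest to $a_0$. For $s=s_0,s_0/2,\ldots$, as long as $s\ge1/n$, do the following twice: replace $b$ by $b+s$ if $T(b,s)\ge0$, and by $b-s$ otherwise. Call the final value $a^*$.

\begin{thm}\label{upper}
For every $L\ge1$ there are $C$ and $n_0$, depending only on $L$ and $A$, with the following property. If $1/L\le a\le L$, $F$ is concentrated on $[-L,L]$, $n\ge n_0$ and $M\ge1$, then
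$$
P\big(|a^*-a|>Mr_n(a,F)\big)\le P\big(|a_0-a|>A/\sqrt n\big)+CM^{-1/10}.
$$
With $a_0=\hat a$ we have $a^*-a=O_P(r_n(a,F))$ for every $(a,F)$ that satisfies Condition $I$ and for which $F$ has bounded support.
\end{thm}

For the converse fix a compact interval $J$, a number $0<\epsilon<1$, and a distribution $F_0$ whose density is Lipschitz, has bounded support and is positive on $J$. For $F$ concentrated on $J$, let ${\cal U}_n(a,F)$ consist of all $(a',F')$ with $|a'-a|\le r_n(a,F)$ and
$$
F'=\epsilon F_0+(1-\epsilon)F\circ\Phi^{-1},
$$
where $\Phi$ is a measurable map with $|\Phi(y)-y|\le a\rho_n(y/a)$. So we add a smooth background and move the signal by at most the local resolution. Atoms remain atoms.

\begin{thm}\label{lower}
There are $c>0$, $C$ and $n_0$, depending only on $J,\epsilon,F_0$ and $L$, such that the following holds for $n\ge n_0$, $1/L\le a\le L$ and every $F$ concentrated on $J$. We have $r_n(a',F')\le Cr_n(a,F)$ throughout ${\cal U}_n(a,F)$, and every estimator $T_n$ satisfies
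$$
\sup_{(a',F')\in{\cal U}_n(a,F)}P_{a',F'}\big(|T_n-a'|\ge c\,r_n(a,F)\big)\ge\frac14.
$$
\end{thm}

Call $\delta_n$ the {\em minimax rate} on a class if two things hold for large $n$. First, every estimator errs by at least $c\delta_n$ with probability at least $1/4$ somewhere in the class. Second, for every prescribed probability below one, some estimator has error $O(\delta_n)$ with that probability, uniformly in the class. Taking $a_0=a$ in Theorem \ref{upper} shows that (\ref{rate}) is the minimax rate on ${\cal U}_n(a,F)$.

For global rates, identification has to be uniform. Fix $L\ge2$ and let $\cal C$ consist of all $(a,F)$ with $1\le a\le3/2$, $F$ concentrated on $[-L,L]$, and $|\phi_F|\ge1/L$ on $[0,2\pi]$.

\begin{cor}\label{global}
(i) Let $m=m_n\ge1$. On the part of $\cal C$ where $F$ gives mass at least $1/2$ to some set of at most $m$ points, the minimax rate is
$$
\min(m^{3/2}/n,\ n^{-1/2}).
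$$
(ii) Let $0<\alpha<1$ and let $C_0$ be a sufficiently large constant. Consider the part of $\cal C$ where $F$ gives mass at least $1/2$ to some set that, for each $0<h<1$, can be covered by at most $C_0h^{-\alpha}$ intervals of length $h$. There the minimax rate is
$$
n^{-(2+\alpha)/(2+4\alpha)}.
$$
Both rates are attained by $a^*$ without knowledge of $m$ or $\alpha$.
\end{cor}

\begin{rem}
The threshold 200 is chosen to keep the proof short and is not meant for practical use. When $\chi^2=0$, Theorem \ref{bound} rules out a locally uniform root $n$ rate, but we do not determine the correct rate.
\end{rem}

\section{Some examples}\label{examples}

The divergence $\chi^2$ depends on the spread of the signal relative to the width. Direct computation gives the following values.

\begin{center}
\begin{tabular}{ll}
distribution of $Y/a$ & $\chi^2$\\ \hline
uniform on $[0,\theta]$, $\theta<1$ & $1/\theta-1$\\
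exponential with mean $\theta$ & $(2\theta)^{-1}\coth((2\theta)^{-1})-1$\\
Cauchy with scale $\theta$ & $2/(e^{4\pi\theta}-1)$\\
normal with variance $\theta^2$ & $2\sum_{k\ge1}e^{-4\pi^2k^2\theta^2}$
\end{tabular}
\end{center}

\noindent Theorems \ref{eff} and \ref{bound} apply in all four cases. A normal signal with $\theta=1/4$ has $\chi^2\approx0.17$. The simulation in Van Es (2002) has $\theta=1$, where $\chi^2\approx1.4\cdot10^{-17}$. So a smooth, widely spread signal hides the width for all practical purposes, although the rate is still root $n$.

Next take $a=1$ and $f(y)=(1-\beta)y^{-\beta}$ on $(0,1)$, with $0<\beta<1$. For $0\le u\le1/2$ the mass $\mu(B(u,h))$ is of order $h(u+h)^{-\beta}$, and at $-u$ it is at most of this order. Hence $\rho_n(u)^{-3}$ is of order $n(u+n^{-1/(3-2\beta)})^{-2\beta}$, and
$$
r_n\asymp\left\{\begin{array}{ll}n^{-1/2},&\beta<1/2,\\ (n\log n)^{-1/2},&\beta=1/2,\\ n^{-1/(3-2\beta)},&\beta>1/2.\end{array}\right.
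$$
For the Cantor distribution and $a=1$, the bound in Section \ref{pfcor} with $\alpha=\log2/\log3$ gives $r_n=O(n^{-0.581})$. If $F$ has an atom then $r_n=O(1/n)$. The same estimator $a^*$ achieves all these rates.

\section{Proofs}\label{proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line, and $n$ is taken sufficiently large.

\subsection{Proof of Theorem \ref{eff}}\label{pfeff}

We first show that $\bar a$ is consistent. Write $G=G_{a,F}$. With probability tending to one $\sup|G_n-G|<n^{-1/3}$, and then $\bar a\ge a$. Suppose that $G_{b_j,F_j}\to G$ uniformly, with $b_j\ge a+\delta$ for some $\delta>0$. The $b_j$ are bounded, since $G_{b_j,F_j}$ has a density bounded by $1/b_j$. Therefore the $F_j$ are tight. A subsequence gives $G=G_{b,F'}$ with $b\ge a+\delta$, contrary to Condition $I$. So $G$ has positive uniform distance from the set of all $G_{b,F'}$ with $b\ge a+\delta$, and $\bar a\to a$ in probability.

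\bigskip

Now consider $\tilde a$. Define $Q(b)$ as $Q_n(b)$, with expectations in place of averages. The triangle inequality gives $\ex(Q_n(b)-Q(b))^2\le2/n$. By (\ref{identity}),
$$
|\ex e_k(X/b)|=|1-b/a|\,|\ex e_k(Y/b+\eta Z)|.
$$
As $b\to a$ the last factor tends to $|\gamma_k|$, which is positive for some $k$. Hence $c|b-a|\le Q(b)\le C|b-a|$ on a neighbourhood $|b-a|\le\delta$. Summing Chebyshev's inequality over the grid shows that, with probability at least $1-C/M$,
\begin{equation}\label{grid}
Q_n(b)\ge\tfrac12c|b-a|\quad\mbox{for all grid points with } M/\sqrt n\le|b-a|\le\delta.
\end{equation}
Let $b_0$ be a grid point nearest to $a$. Then $Q_n(b_0)=O_P(n^{-1/2})$, so (\ref{pilot}) is $o_P(n^{-1/4})$ at $b_0$. It follows that $\tilde a-\bar a=o_P(1)$, so $\tilde a$ is consistent. Moreover
$$
Q_n(\tilde a)\le Q_n(b_0)+n^{-1/4}|\tilde a-b_0|.
$$
Together with (\ref{grid}) this yields $\tilde a-a=O_P(n^{-1/2})$.

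\bigskip

At most $2M+1$ grid points lie within $M/\sqrt n$ of $a$. To show that a remainder term tends to zero in probability, we may therefore replace $\tilde a$ by a deterministic sequence $b=a+O(n^{-1/2})$. We do so for the rest of this proof.

Put $y=Y/b$ and $\gamma_k'=\ex e_k(y+\eta Z)$. Integration over $Z$ gives
\begin{align*}
\ex\hat\gamma_k&=\frac ba\,\ex\big[\omega(y+1+\eta)e_k(y+\eta)-\omega(y)e_k(y)\big]\\
&=\ex\Big[\frac{\omega(y+1+\eta)-\omega(y)}{1+\eta}\,e_k(y)\Big]+O(R|k\eta|).
\end{align*}
The quotient lies in $[0,1]$. If $|y|\le R-2$ it equals one, and then also $y-Y/a=O(Rn^{-1/2})$. The complementary event has probability at most $t_n=P(|X|>bR/2)$, which tends to zero. So, uniformly in $|k|\le R$,
$$
|\ex\hat\gamma_k-\gamma_k|+|\gamma_k'-\gamma_k|\le4t_n+O(R^2n^{-1/2}),\qquad \var\hat\gamma_k=O(R^4n^{-1/2}).
$$
Since $\hat t-t_n=O_P(n^{-1/4})$, we have $K\to\infty$ in probability and $Kt_n\le1+o_P(1)$. Therefore
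\begin{equation}\label{coeff}
\sum_{0<|k|\le K}\big(|\hat\gamma_k-\gamma_k|^2+|\gamma'_k-\gamma_k|^2\big)=o_P(1).
\end{equation}
In particular $\|\hat\psi\|\to\chi$, and $\|\hat\psi-(p-1)\|\to0$ if $\chi<\infty$, both in probability.

Condition on $X_1,\ldots,X_N$. By (\ref{identity}) and (\ref{coeff}), for $i>N$ the mean of $\hat\psi(X_i/b)$ is
$$
m_n=\Big(1-\frac ba\Big)\sum_{0<|k|\le K}\hat\gamma_{-k}\gamma'_k=\Big(1-\frac ba\Big)\|\hat\psi\|^2(1+o_P(1)).
$$
Hence
$$
\hat a-a=\frac b{\|\hat\psi\|^2}\,\frac1{n-N}\sum_{i>N}\big(\hat\psi(X_i/b)-m_n\big)+o_P(n^{-1/2}).
$$
By Lemma \ref{basic} the first term has conditional variance at most $2b^2/((n-N)\|\hat\psi\|^2)$. This settles the case $\chi=\infty$.

If $\chi<\infty$, then $\hat\psi(X_n/b)-(p(X_n/a)-1)$ tends to zero in conditional mean square, in probability. To see this, approximate $p$ in $L^2(\T)$ by a continuous function and use the density bound of Lemma \ref{basic}. The expansion follows. Its terms have mean zero and variance $\chi^2$, because $X/a$ is uniform modulo one.\hfill$\Box$

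\subsection{Proof of Theorem \ref{bound}}

Let $y_0$ be an interior point of the support. Take $f=0$ off the support, and put $f_-=f1_{(-\infty,y_0]}$ and $f_+=f-f_-$. For a bounded function $\ell$ with $\int\ell\,dF=0$, let $F^{(t)}$ be the law of $Y-t1\{Y>y_0\}$ when $Y$ has density $(1+t\ell)f$.

First let $\ell=0$. The density of $G_{a+t,F^{(t)}}$ is $u_t/(a+t)$, where
$$
u_t(x)=\int_{x-a-t}^xf_-+\int_{x-a}^{x+t}f_+\ \ge\ F(x-|t|)-F(x-a+|t|).
$$
This is absolutely continuous in $t$, with derivative $\dot u_t(x)=f_-(x-a-t)+f_+(x+t)$. For small $\delta>0$,
\begin{equation}\label{dom}
\int\frac{f_-(y)^2\,dy}{F(y+a-\delta)-F(y+\delta)}+\int\frac{f_+(y)^2\,dy}{F(y-\delta)-F(y-a+\delta)}<\infty,
\end{equation}
where $0/0=0$. Indeed, each denominator is bounded away from zero on bounded parts of the support of its numerator, and in the tails it is at least $(a-2\delta)f(y)$ by monotonicity.

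For $|t|\le\delta/2$ the integrands in (\ref{dom}) dominate $f_-(y)^2/u_t(y+a+t)$ and $f_+(y)^2/u_t(y-t)$. By dominated convergence and continuity of translation, $\dot u_t/\sqrt{u_t}\to\dot u_0/\sqrt{u_0}$ in $L^2(\mathbb R)$. Since $\sqrt{u_t}-\sqrt{u_0}=\int_0^t\dot u_s/(2\sqrt{u_s})\,ds$, the family is differentiable in quadratic mean, with score
$$
S(x)=\frac{f_-(x-a)+f_+(x)}{ag(x)}-\frac1a.
$$
A general $\ell$ multiplies the density by $1+t\ell_t(x)$. Here $|\ell_t|\le\sup|\ell|$, and $\ell_t(x)$ tends to $\ell_0(x)=\ex(\ell(Y)|X=x)$ wherever $g(x)>0$. So the score becomes $S+\ell_0$.

The infimum over $\ell$ of the Fisher information is the squared norm of the projection of $S$ on the space $\cal N$ of mean zero functions in $L^2(G)$ that are orthogonal to all $\ell_0$. Orthogonality of $\zeta$ to all $\ell_0$ means that $\int_y^{y+a}\zeta=0$ for $F$-almost all $y$. Let $(y_1,y_2)$ be the interior of the support. On $(y_1,y_2+a)$ the density $g$ is positive and continuous, so $\zeta$ is locally integrable there. By continuity $\int_y^{y+a}\zeta=0$ for all $y\in(y_1,y_2)$, and differentiation gives $\zeta(y+a)=\zeta(y)$ almost everywhere on this interval. Thus
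$$
{\cal N}=\Big\{\psi(\cdot/a):\ \psi\in L^2(\T),\ \int_\T\psi=0\Big\},
$$
the reverse inclusion being clear. The functions $e_k(\cdot/a)$, $k\neq0$, form an orthonormal basis of its complexification, and $\ex S(X)e_k(X/a)=\gamma_k/a$. So the infimum equals $\chi^2/a^2$, which is therefore finite.

We may assume $v>0$. The $\ell_0$ form a nonzero linear space, so some $\ell$ gives an information strictly between $0$ and $1/v$. The local asymptotic minimax theorem (Van der Vaart 1998, Theorem 8.11) bounds the risk in the statement from below by the inverse of this information.\hfill$\Box$

\subsection{Proof of Theorem \ref{plug}}

Write $f_h=w_h*f$. Theorem 2.2 of Van Es (2002), rescaled to width $a$, states that for fixed $0\le t\le1$ the variable
$$
\sqrt{nh^3}\big(tf^-_{nh}(x;a)+(1-t)f^+_{nh}(x;a)-f_h(x)\big)
$$
is asymptotically normal with mean zero and variance $a(t^2F(x)+(1-t)^2(1-F(x)))\int w'^2$. We use this for $t=0$, $t=1$ and $t=1-F(x)$. By Slutsky's theorem and the grid argument of Section \ref{pfeff}, it then suffices to show for deterministic $b=a+O(n^{-1/2})$ that
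$$
f^\pm_{nh}(x;b)-f^\pm_{nh}(x;a)=o_P((nh^3)^{-1/2}),\qquad\hat F(x;b)=F(x)+o_P(1).
$$
We treat $f^-_{nh}$. The argument for $f^+_{nh}$ is the same with the right tail of $F$.

Since $\ex g'_{nh}(z)=(f_h(z)-f_h(z-a))/a$, we have
\begin{equation}\label{tele}
\ex f^-_{nh}(x;b)=\frac ba\Big(f_h(x)+\sum_{j\ge1}\big[f_h(x-jb)-f_h(x-jb+b-a)\big]\Big).
\end{equation}
The sum is bounded in absolute value by
$$
C|b-a|\,h^{-2}\sup_zP\big({\rm dist}(Y-z,b\mathbb Z)\le h\big).
$$
If $|Y|\le h\sqrt n$, this event confines $Y/a$ modulo one to an arc of length $O(h)$. As $p\in L^2(\T)$, such arcs have mass $o(\sqrt h)$ uniformly, by the Cauchy-Schwarz inequality. Also $P(|Y|>h\sqrt n)\le\ex|Y|/(h\sqrt n)=o(\sqrt h)$. So (\ref{tele}) equals $f_h(x)+o((nh^3)^{-1/2})$.

Next, $nh^3$ times the variance of $f^-_{nh}(x;b)-f^-_{nh}(x;a)$ is at most
$$
\frac1h\,\ex\Big(\sum_{j\ge0}\Big[b\,w'\Big(\frac{x-jb-X}h\Big)-a\,w'\Big(\frac{x-ja-X}h\Big)\Big]\Big)^2.
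$$
For fixed $j_0$ the terms $j\le j_0$ contribute $o(1)$, since $g\le1/a$ and $(b-a)/h\to0$. For each of the two widths the remaining terms have disjoint supports, and $\sum_{j>j_0}g(z-jb)\le2F(z-j_0b)/a$. So they contribute at most $CF(x+1-j_0a/2)$, which is small for large $j_0$.

Finally, $\ex\hat F(x;b)$ is given by (\ref{tele}) with $w_h*F$ in place of $f_h$, and the sum is then $O(|b-a|/h)$. The variance of $\hat F(x;b)$ is $O(1/(nh))$ by Lemma \ref{basic}.\hfill$\Box$

\subsection{Proof of Theorem \ref{upper}}\label{pfupper}

Constants depend only on $L$ and $A$. Write $\rho=\rho_n$ and $r=r_n(a,F)$. By right continuity,
\begin{equation}\label{attain}
n\rho(u)\,\mu(B(u,\rho(u)))^2\ge1\quad\mbox{if}\quad\rho(u)<n^{-1/3}.
\end{equation}
We work with a smoothed version of $\rho$. Put $\mu_h(u)=\int\kappa_h(v-u)\,d\mu(v)$, which is continuous and nondecreasing in $h$. Let $\tau(u)\in[1/n,1]$ be the solution $h$ of $nh\mu_h(u)^2=1$.

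The function $\tau$ is 2-Lipschitz. Indeed, for $h=\tau(u)$ and $h'=h+2d(u,v)$ we have
$$
nh'\mu_{h'}(v)^2\ge(h'/h)e^{-2d(u,v)/h'}=(h'/h)e^{h/h'-1}\ge1.
$$
For $s\ge0$ put $\sigma=\max(\tau,s)$ and
$$
V(s)=\int_\T\sigma(u)^{-3}du,\qquad D(s)=\sqrt n\int\sigma^{-3/2}d\mu,\qquad\tilde r=V(0)^{-1/2}.
$$
Since $\mu_h(u)\ge\mu(B(u,h))/e$, (\ref{attain}) gives $\tau\le e^2\rho$ wherever $\rho<n^{-1/3}$. So $r^{-2}\le n+e^6\tilde r^{-2}$, that is,
\begin{equation}\label{compare}
\min(\tilde r,n^{-1/2})\le Cr.
\end{equation}

\begin{lem}\label{energy}
We have $\tilde r\ge c/n$. If $s\ge\tilde r$ then $sD(s)/\sqrt{V(s)}\ge c(s/\tilde r)^{1/4}$.
\end{lem}

\noindent{\bf Proof}

Since $\sigma\ge\tau$, we have $\sqrt{n\sigma(u)}\,\mu_{\sigma(u)}(u)\ge1$. Therefore
$$
V(s)\le\sqrt n\int\!\!\int_\T\sigma(u)^{-5/2}e^{-d(u,v)/\sigma(u)}\,du\,d\mu(v).
$$
The integrand is at most $C(\sigma(u)+3d(u,v))^{-5/2}\le C(\sigma(v)+d(u,v))^{-5/2}$. Integrating over $u$ gives
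\begin{equation}\label{VD}
V(s)\le CD(s)\quad\mbox{for all }s\ge0.
\end{equation}
As $D(0)\le n^2$, the first claim follows.

Let $\tau$ attain its minimum $\tau_*$ at $u_*$, and put $x=s^2D(s)$. If $\tau_*\ge s$ then $s^2D(0)=x$. Otherwise $\sigma(v)\le s+2d(v,u_*)$, so that $\sigma(v)^{-3/2}\ge cs^{-3/2}\kappa_{\tau_*}(v-u_*)$. Integration with respect to $\mu$ gives $x\ge c(s/\tau_*)^{1/2}$, and hence
$$
s^2D(0)\le(s/\tau_*)^{3/2}x\le Cx^4.
$$
In both cases $(s/\tilde r)^2\le Cs^2D(0)\le C\max(x,x^4)$. So $x\ge c(s/\tilde r)^{1/2}$. By (\ref{VD}) we have $sD(s)/\sqrt{V(s)}\ge c\sqrt x$.\hfill$\Box$

\begin{lem}\label{band}
Let $s\in[1/n,s_0]$ be dyadic and $|b-a|\le4s$. For all $u\in\T$ and $q\ge1$,
$$
\ex\hat h(u)^{-3}\le C\sigma(u)^{-3},\qquad P\big(\hat h(u)>q\sigma(u)\big)\le C/q.
$$
\end{lem}

\noindent{\bf Proof}

We drop the argument $u$. With $y=Y/b$,
$$
\ex\xi_h=\sqrt{nh}\ \frac ba\,\ex\big[H(y+1+\eta)\kappa_h(y+\eta-u)-H(y)\kappa_h(y-u)\big].
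$$
Both $y$ and $y+\eta$ are within $Cs$ of $Y/a$. So both values of $\kappa_h$ are within a factor $e^{Cs/h}$ of $\kappa_h(Y/a-u)$. Also $H(y+1+\eta)-H(y)\ge c$, because $y$ is bounded. Hence $\ex\xi_h\le C\sqrt{nh}\,\mu_h$ for $h\ge s$, and $\ex\xi_h\ge c\sqrt{nh}\,\mu_h$ for $h\ge Cs$. By monotonicity of $\mu_h$,
\begin{equation}\label{means}
\ex\xi_h\le C_1\sqrt{h/\tau}\quad(s\le h\le\tau),\qquad\ex\xi_h\ge c\sqrt{h/\sigma}\quad(h\ge C\sigma).
\end{equation}

Consider the sum of the $\xi_h$ over $l$ distinct dyadic $h\in[1/n,1]$. Since $|\theta_{h,u}|\le2\kappa_h(\cdot-u)/h$, it is a sum of $n/2$ independent terms, the $i$th of which is bounded in absolute value by
$$
\frac4{\sqrt n}\sum_hh^{-1/2}\kappa_h(X_i/b-u)\le14.
$$
By Lemma \ref{basic} and $\int_\T\kappa_h\kappa_{h'}\le2\min(h,h')$, its variance is at most
$$
32\sum_{h,h'}\frac{\min(h,h')}{\sqrt{hh'}}\le192\,l.
$$
Bernstein's inequality now gives
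\begin{equation}\label{bern}
P\Big(\sum_h(\xi_h-\ex\xi_h)>100\,l\Big)\le\exp\Big(-\frac{10^4\,l}{2(192+2800/3)}\Big)\le16^{-l}.
\end{equation}

The first claim is trivial if $\tau\le s$. Otherwise let $h_0$ be the largest dyadic number with $h_0\le\tau$ and $C_1\sqrt{h_0/\tau}\le100$. If $\hat h\le2^{-l}h_0$ with $l\geq1$, then $\xi_h>200$ at the $l$ scales $h_0,\ldots,2^{1-l}h_0$, all of which exceed $s$. By (\ref{means}) and (\ref{bern}) this has probability at most $16^{-l}$. Thus
$$
\ex\hat h^{-3}\le h_0^{-3}\sum_{l\ge0}8^l16^{-l}\le C\tau^{-3}.
$$

For the second claim we may take $q$ large. If $\hat h>q\sigma$ then $\xi_h\le200$ for some dyadic $h\in(q\sigma,1]$. By (\ref{means}) and Chebyshev's inequality, each such event has probability at most $C\sigma/h$. Sum over $h$.\hfill$\Box$

\begin{lem}\label{sign}
Let $s\in[1/n,s_0]$ be dyadic and $s\le|b-a|\le4s$. Then
$$
P\big((a-b)T(b,s)\le0\big)\le C(s/\tilde r)^{-1/10}.
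$$
\end{lem}

\noindent{\bf Proof}

Put $q=(s/\tilde r)^{1/10}$, which we may assume to be large. Let $\psi=\hat h^{-3/2}$, and let $\nu$ be the law of $Y/b+\eta Z$ modulo one. This variable is within $Cs$ of $Y/a$, while $\sigma$ is 2-Lipschitz and at least $s$. Hence $\sqrt n\int\sigma^{-3/2}d\nu\ge cD(s)$.

Apply Markov's inequality to both parts of Lemma \ref{band}. Outside an event of probability $C/q$ we have $\|\psi\|^2\le qV(s)$, and the set $\{\hat h>q\sigma\}$ carries at most half of the measure $\sigma^{-3/2}d\nu$. Then $\sqrt n\int\psi\,d\nu\ge cq^{-3/2}D(s)$. Using Lemma \ref{energy}, $\int_\T\psi\le\|\psi\|$ and $s\sqrt n\le2A$, we obtain
$$
\frac{s\sqrt n}{\|\psi\|}\Big(\int\psi\,d\nu-\int_\T\psi\Big)\ge cq^{-2}q^{5/2}-2A\ge\tfrac12c\sqrt q.
$$
Given the first half of the sample, Lemma \ref{basic} shows that $T(b,s)$ has mean $(1-b/a)(\int\psi\,d\nu-\int_\T\psi)$ and variance at most $4\|\psi\|^2/n$. As $|1-b/a|\ge s/L$, Chebyshev's inequality bounds the conditional probability of a wrong sign by $C/q$.\hfill$\Box$

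\bigskip

Consider all pairs $(b,s)$ with $s$ dyadic, $\max(M\tilde r,1/n)\le s\le s_0$, $b\in s\mathbb Z$ and $s\le|b-a|\le4s$. These pairs are deterministic, and there are at most eight for each $s$. By Lemma \ref{sign} they all give the correct sign, outside an event of probability $CM^{-1/10}$.

Suppose that they do, and that $|a_0-a|\le A/\sqrt n$. The search starts with $|b-a|\le4s_0$. Suppose that a stage with $s$ in the above range starts with $|b-a|\le4s$. A move reduces $|b-a|$ by $s$ if $|b-a|\ge s$, and otherwise leaves it below $2s$. After two moves $|b-a|\le4(s/2)$, as required for the next stage.

The moves of size $s$ or less add up to at most $4s$. Hence
$$
|a^*-a|\le8\min\big(s_0,\max(M\tilde r,1/n)\big)\le CMr,
$$
by Lemma \ref{energy} and (\ref{compare}). Rescaling $M$ proves the inequality of the theorem.

Finally let $a_0=\hat a$. If $\chi=\infty$ then $P(|\hat a-a|>A/\sqrt n)\to0$ by Theorem \ref{eff}. If $\chi<\infty$ then $a^*-a=O_P(n^{-1/2})$, because the search moves by at most $5s_0$. In this case (\ref{attain}) gives $\rho^{-3}\le n+4n(p^*)^2$, where $p^*$ is the Hardy-Littlewood maximal function of $p$. Since $p^*\in L^2(\T)$, we have $n^{-1/2}=O(r)$.\hfill$\Box$

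\subsection{Proof of Theorem \ref{lower}}

We start with a covering of Whitney type. Again $\rho=\rho_n$ and $r=r_n(a,F)$.

\begin{lem}\label{cover}
The function $\rho$ is 1-Lipschitz. There are finitely many points $u_i$ such that, with $\rho_i=\rho(u_i)$, the arcs $B(u_i,\rho_i/3)$ cover $\T$, no point lies in more than $C$ of the arcs $B(u_i,\rho_i/2)$, and
$$
n\rho_i\,\mu(B(u_i,\rho_i/2))^2\le2,\qquad\sum_i\rho_i^{-2}\le Cr^{-2}.
$$
Moreover $r\le C\min\rho$ and $\sqrt n\int\rho^{-3/2}d\mu\le Cr^{-2}$. The constants are universal.
\end{lem}

\noindent{\bf Proof}

The Lipschitz property follows from $B(v,h-d(u,v))\subset B(u,h)$. Take a maximal family of disjoint arcs $B(u_i,\rho_i/8)$. It is finite since $\rho\ge1/n$. For every $v$ there is an $i$ with $d(v,u_i)\le(\rho(v)+\rho_i)/8$, and then $d(v,u_i)\le2\rho_i/7$.

On $B(u_i,\rho_i/2)$ we have $\rho_i/2\le\rho\le3\rho_i/2$. So if this arc contains $v$, then $B(u_i,\rho_i/8)$ has radius at least $\rho(v)/12$ and lies in $B(v,2\rho(v))$. This bounds the overlap. The mass bound holds by the definition of $\rho$. Integrating $\rho^{-3}$ over the disjoint arcs bounds $\sum\rho_i^{-2}$. The last two claims follow from these bounds, since the arcs cover $\T$.\hfill$\Box$

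\bigskip

Let $(a',F')\in{\cal U}_n(a,F)$, with wrapped distribution $\mu'$ and resolution $\rho'$. As $r\le C\min\rho$, we have $|\Phi(y)/a'-y/a|\le C\rho(y/a)$ on $J$. Hence $\mu'(B(u,C\rho(u)))\ge(1-\epsilon)\mu(B(u,\rho(u)))$. By (\ref{attain}) this gives $\rho'\le C\rho$, which is trivial where $\rho=n^{-1/3}$. So $r_n(a',F')\le Cr$.

For the lower bound we compare $a'=a$ with $a'=a+\delta$, where $\delta=2c_0r$ and $c_0$ is small. In both cases $\Phi$ is drawn from the same prior, which shifts small blocks of $F$ independently.

\medskip\noindent{\em The prior.}
Enumerate by $k\ge1$ the intervals with centre $y_k=a(u_i+j)$, $j\in\mathbb Z$, and radius $h_k/3$, where $h_k=a\rho_i$, that meet $J$. Partition $J$ into Borel sets $J_k$ contained in these intervals. Put
$$
F_k(x)=(1-\epsilon)P(Y\in J_k,\,Y\le x),\qquad p_k=F_k(\infty),
$$
and $W_k=[y_k-h_k/2,\,y_k+h_k/2]$. By Lemma \ref{cover} the windows $W_k$ have bounded overlap, and
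\begin{equation}\label{blocks}
nh_kp_k^2\le C,\qquad\sum_kh_k^{-2}\le Cr^{-2},\qquad\delta\le h_k/24,
\end{equation}
the last for small $c_0$. Let $\Phi(y)=y+t_k$ on $J_k$, where the $t_k$ are independent and $t_k$ has the symmetric triangular density $\pi_k$ on $[-h_k/24,h_k/24]$. All resulting pairs belong to ${\cal U}_n(a,F)$.

\medskip\noindent{\em Splitting the experiment.}
Put $\bar n=2n/a$ and consider a Poisson process with intensity $\bar n(F'(x)-F'(x-a'))$. Given their number, its points are independent with law $G_{a',F'}$. There are at least $n$ of them with probability $1-O(1/n)$.

Block $k$ contributes $\bar n(F_k(x-t_k)-F_k(x-t_k-a'))$ to the intensity. This equals $\bar nF_k(x-t_k)$ on $W_k$ and $\bar n(p_k-F_k(x-t_k-a'))$ on $W_k+a$. It is $\bar np_k$ between these two windows and zero elsewhere.

The background contributes $\bar n\epsilon\,b_{a'}(x)$, with $b_{a'}(x)=F_0(x)-F_0(x-a')$. The windows $W_k$ and $W_k+a$ lie within $an^{-1/3}$ of $J$ and $J+a$, where $b_{a'}\ge c$. By bounded overlap we can assign intensity $c_1\bar n$ of the background to each window, for some $c_1>0$, and still leave at least half of the background everywhere.

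The process is now a superposition of independent processes of three kinds. These are the remaining background, the constant parts between the windows, and one pair of processes for each $k$. After translating $W_k+a$ back to $W_k$, the pair has intensities $\lambda_{t_k}$ and $\lambda'_{t_k+a'-a}$ on $W_k$, where
$$
\lambda_t(x)=\bar n\big(c_1+F_k(x-t)\big),\qquad\lambda'_t(x)=\bar n\big(c_1+p_k-F_k(x-t)\big).
$$
Observing the components separately can only increase the Hellinger distance between the two hypotheses. The components remain independent under the prior, so it suffices to add their squared Hellinger distances. The constant parts contribute nothing.

For Poisson processes the squared Hellinger distance is at most the squared $L^2$ distance between the square roots of the intensities. Since at least half of the background remains, it contributes at most
$$
2\bar n\int\big(\sqrt{b_{a+\delta}}-\sqrt{b_a}\big)^2\le Cn\delta^2.
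$$
Here we used that the Lipschitz density $f_0$ of $F_0$ satisfies $f_0(y)^2\le C(F_0(y+a')-F_0(y))$. So $\sqrt{b_{a'}(x)}$ is Lipschitz in $a'$, and it vanishes outside a bounded set.

\medskip\noindent{\em One pair of windows.}
Drop the index $k$. We show that the pair contributes at most $C\delta^2/h^2$. As reference measure take two independent Poisson processes on $W$ whose intensities are the geometric means
$$
\bar\lambda=\exp\int\pi(t)\log\lambda_t\,dt,\qquad\bar\lambda'=\exp\int\pi(t)\log\lambda'_t\,dt.
$$
The likelihood ratio of $\lambda_t$ to $\bar\lambda$ at a configuration $\{x_j\}$ is
$$
\Lambda_t=\exp\Big(\sum_j\log\frac{\lambda_t(x_j)}{\bar\lambda(x_j)}-\int_W(\lambda_t-\bar\lambda)\Big).
$$
Define $\Lambda_t'$ in the same way. The two mixture densities are $q_0$ and $q_\delta$, where $q_z=\int\pi(t)\Lambda_t\Lambda'_{t+z}\,dt$.

All these intensities lie between $\bar nc_1$ and $\bar n(c_1+p)$. Hence $\lambda_t-\bar\lambda\le\bar\lambda\log(\lambda_t/\bar\lambda)+C\bar np^2$. The logarithms average to zero under $\pi$, so for every configuration
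$$
\int\pi(t)\log\Lambda_t\,dt\ge-C\bar np^2h\ge-C,
$$
by (\ref{blocks}). The same holds for $\Lambda'_t$. Jensen's inequality gives $q_0\ge c$. So the squared Hellinger distance is at most $C\,\ex(q_\delta-q_0)^2$, with expectation under the reference measure.

By the exponential formula for Poisson processes,
$$
\Gamma(t,z):=\ex\Lambda_t\Lambda_z=\exp\int_W\frac{(\lambda_t-\bar\lambda)(\lambda_z-\bar\lambda)}{\bar\lambda}.
$$
The exponent is bounded in absolute value by $\bar np^2h/c_1\le C$. Since $\int_W|\lambda_t-\lambda_{t'}|\le\bar np|t-t'|$, it is Lipschitz in each variable with constant $\bar np^2/c_1\le C/h$. So $\Gamma$ is bounded and $C/h$-Lipschitz, and so is $\Gamma'(t,z)=\ex\Lambda'_t\Lambda'_z$. The function $\Pi(t,z)=\pi(t)\pi(z)\Gamma(t,z)$ is then $C/h^3$-Lipschitz, and it vanishes outside a square of side $h/12$. A change of variables moves one difference onto $\Pi$:
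\begin{align*}
\ex(q_\delta-q_0)^2&=\iint\Pi(t,z)\big[\Gamma'(t+\delta,z+\delta)-\Gamma'(t+\delta,z)\\
&\hspace{4cm}-\Gamma'(t,z+\delta)+\Gamma'(t,z)\big]\,dt\,dz\\
&=\iint\big[\Pi(t-\delta,z)-\Pi(t,z)\big]\big[\Gamma'(t,z+\delta)-\Gamma'(t,z)\big]\,dt\,dz\\
&\le Ch^2\cdot\frac\delta{h^3}\cdot\frac\delta h=\frac{C\delta^2}{h^2}.
\end{align*}

\medskip\noindent{\em Conclusion.}
By (\ref{blocks}) and $n\le r^{-2}$, the total squared Hellinger distance is at most $C\delta^2r^{-2}=4Cc_0^2$. For small $c_0$ the total variation distance is at most $1/4$. Any estimator based on the process then errs by at least $\delta/2=c_0r$ with probability at least $3/8$ under one of the two mixtures. Apply this to $T_n$ evaluated at $n$ randomly chosen points of the process. Since $3/8-O(1/n)\ge1/4$, the theorem follows.\hfill$\Box$

\subsection{Proof of Corollary \ref{global}}\label{pfcor}

On $\cal C$, for $1\le b\le3/2$,
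$$
Q(b)\ge|\phi_F(2\pi/b)|\,\frac{|\sin(\pi a/b)|}{\pi a/b}\ge c|b-a|.
$$
Let $a_0$ minimize $Q_n$ over the grid points in $[1,3/2]$. The argument for (\ref{grid}) shows that $\sqrt n(a_0-a)$ is uniformly tight on $\cal C$. By Theorem \ref{upper} with $A$ large, the upper bounds follow once we bound $r=r_n(a,F)$.

Suppose that $m$ intervals of length at most $m^2/n$ together carry mass at least $1/2$. Those with mass at least $1/(4m)$ together carry at least $1/4$, and on their images in $\T$ we have $\rho\le16m^2/n$. The last claim of Lemma \ref{cover} gives
$$
r^{-2}\ge c\sqrt n\,(n/m^2)^{3/2},\quad\mbox{that is,}\quad r\le Cm^{3/2}/n.
$$
Together with $r\le n^{-1/2}$ this is the upper bound in (i). For (ii) take $h=n^{-1/(1+2\alpha)}$ and $m=\lceil C_0h^{-\alpha}\rceil$.

For the lower bounds apply Theorem \ref{lower} with $a=1$, $\epsilon=1/2$, $J=[1/16,3/16]$ and $F_0$ concentrated on $[0,1/4]$. All $F'$ are then concentrated on $[0,1/4]$, so $|\phi_{F'}|\ge\cos(\pi/4)$ on $[0,2\pi]$ and ${\cal U}_n(1,F)\subset\cal C$.

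Let $F$ be uniform on $m\le n^{1/3}$ points of $J$ that are at least $cm^2/n$ apart. Then $\rho\ge c'm^2/n$ everywhere. Also $\rho(u)$ is at least the smaller of $n^{-1/3}$ and the distance from $u$ to the nearest point. Hence
$$
r^{-2}\le n+m\int_{\mathbb R}\max(|z|,c'm^2/n)^{-3}dz\le Cn^2/m^3.
$$
For (i) use $\min(m,\lfloor n^{1/3}\rfloor)$ equally spaced points. The map $\Phi$ does not increase their number.

For (ii) take the two piece Cantor set in $J$ with contraction ratio $2^{-1/\alpha}$. Use the $m=2^j$ left endpoints of its $j$th generation, with $j$ the largest integer such that $m\le n^{\alpha/(1+2\alpha)}$. These points are at least $cm^{-1/\alpha}$ apart, and $\Phi$ moves them by at most $m^2/n\le m^{-1/\alpha}$. For $h\ge m^{-1/\alpha}$ the moved points lie within $h$ of the Cantor set, so $Ch^{-\alpha}$ intervals of length $h$ cover them. For smaller $h$ we need only $m\le h^{-\alpha}$ intervals. So ${\cal U}_n(1,F)$ lies in the class of (ii), and $m^{3/2}/n$ is of order $n^{-(2+\alpha)/(2+4\alpha)}$.\hfill$\Box$

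\end{document}
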